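# Optimal Depth-Size Trade-offs of Laplacian-Based Neural Operators for Reaction-Diffusion Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplacian-based neural operators alternate pointwise nonlinearities with spectrally truncated solves of the linear heat equation. Furuya, Ozawa and Wang showed that depth $O((\log\epsilon^{-1})^2)$ and polynomially many neurons suffice to approximate the solution operator of a reaction-diffusion system to accuracy $\epsilon$. In this paper, we study how far the depth can be reduced for networks that, like theirs, remain accurate when the spectral rank is increased. We measure size by the larger of the number of neurons and the largest parameter. For every nondegenerate reaction term, the least size at depth $L$ is $\exp(\epsilon^{-\Theta(1/L^2)})$, for $L$ between a constant and a small multiple of $(\log\epsilon^{-1}/\log\log\epsilon^{-1})^{1/2}$. Thus the curse of parametric complexity returns at every fixed depth, already for the Fisher-KPP equation, and this square root is the optimal order of the depth at quasi-polynomial size.

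## 1. Introduction

Reaction-diffusion systems model the spread of populations, chemical patterns and the propagation of nerve impulses. They combine a linear, nonlocal mechanism, diffusion, with a nonlinear, pointwise one, reaction. When such a system must be solved for many initial conditions, its solution operator can be replaced by a neural operator [11], whose layers also combine a linear nonlocal map with a pointwise nonlinearity.

For general operators, the size of such a surrogate can be exponential in a power of $\epsilon^{-1}$, where $\epsilon$ is the accuracy [12]. Furuya, Ozawa and Wang [8] avoid this curse of parametric complexity by building the nonlocal layers from the diffusion semigroup. For an $m$-component system in dimension $n$, they obtain depth $O((\log\epsilon^{-1})^2)$, spectral rank $O(\epsilon^{-n})$, and $O(\epsilon^{-(n+m+1)}(\log\epsilon^{-1})^2)$ neurons.

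Each nonlocal layer of their architecture performs exactly one solve of the linear $m$-component system, however wide the network is. A bound on the depth therefore answers a question about the PDE itself: how many linear solves, interleaved with arbitrary pointwise operations, does the nonlinear problem require?

### 1.1. Related work

The depth $O((\log\epsilon^{-1})^2)$ was obtained by unrolling the Picard iteration, for scalar equations in [9], for systems in [8], and for gradient-dependent nonlinearities in [15]. See also [16]. The factorial decay of the Picard remainder lowers the number of solves to $O(\log\epsilon^{-1}/\log\log\epsilon^{-1})$. Our construction needs only the square root of this number.

The lower bounds in [15] concern the number of parameters needed over a class of equations. To our knowledge, no lower bound on the depth of the architecture of [8] was known.

Our lower bound eliminates one layer at a time by constructing indistinguishable inputs. Arguments of this kind come from communication complexity [14], and communication arguments have given depth lower bounds for graph networks [13] and transformers [5]. Here the target is a prescribed PDE, so both the communication constraint and the hard instances must be extracted from the equation.

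Our upper bound uses the idea of determining modes [7], logarithmic convexity [1, 3], harmonic extension of eigenfunction sums [10], and the storage of many digits in one real number, as in [17].

### 1.2. Contributions

- **A lower bound for every nondegenerate system.** A network of depth $L$ that is accurate at all large spectral ranks has size at least $\exp(\epsilon^{-c/L^2})$. This covers all smooth scalar reactions that are not affine on the range of the data, and the Gierer-Meinhardt and Gray-Scott systems. At a single rank, we obtain a depth lower bound for networks of arbitrary width whose pointwise maps have controlled Lipschitz constants.

- **A matching construction.** For every bounded Lipschitz reaction term and every finite time horizon, size $\exp(\epsilon^{-C/L^2})$ suffices. The construction advances over a long range of time scales with only three linear solves.

## 2. The reaction-diffusion system

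Let $\Omega\subset\mathbb R^n$ be a bounded connected domain with $C^{2+\alpha}$ boundary, and let $T>0$. We consider
$$
\mathcal Lu:=u_t-D\Delta u+Ju=F(x,t,u)\quad\text{in }\Omega\times(0,T),\qquad u(0)=u_0,\tag{2.1}
$$
where $D=\operatorname{diag}(d_1,\dots,d_m)$ and $J$ are positive diagonal matrices. All components satisfy the homogeneous Dirichlet condition, or all satisfy the homogeneous Neumann condition. The map $F:\bar\Omega\times[0,T]\times\mathbb R^m\to\mathbb R^m$ is bounded and Lipschitz, as is the clipped reaction term of [8].

We use the maximum norm on $\mathbb R^m$, except in Hilbert space norms. Fix $U_0>0$ and put
$$
\mathcal X=\{u_0\in L^\infty(\Omega,\mathbb R^m):\|u_0\|_\infty\le U_0\},\qquad Y=L^2(0,T;L^2(\Omega,\mathbb R^m)).
$$
The constants $c,C>0$ depend only on these data and may change from line to line.

Let $P(t)$ be the semigroup of the linear system, and let $(\mathcal Ig)(t)=\int_0^tP(t-s)g(s)\,ds$. For $u_0\in\mathcal X$, the equation $u=Pu_0+\mathcal IF(\cdot,u)$ has a unique bounded solution $u=\Gamma^+(u_0)$, and $|u|\le C$.

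Functions on $\Omega$ are extended by zero to $\mathbb R^n$. The semigroup is a contraction on $L^\infty$. By [6, Chapter 3], there is $d_*>0$ such that, for $0<t\le T$,
$$
|P(t)f|\le C\,G_t*|f|,\qquad G_t(x)=(4\pi d_*t)^{-n/2}e^{-|x|^2/(4d_*t)}.\tag{2.2}
$$

**Definition 1.** The reaction term is *nondegenerate* if there are $x_*\in\Omega$, $z_*\in\mathbb R^m$ with $|z_*|<U_0$, and $h\in\mathbb R^m$ such that $F$ is $C^3$ near $(x_*,0,z_*)$ and the matrix
$$
\mathcal B_{il}=\sum_{p=1}^m\frac{h_p}{d_p+d_l}\,\partial_{z_p}\partial_{z_l}F_i(x_*,0,z_*)
$$
has a nonzero eigenvalue.

For $m=1$, this means $\partial_z^2F(x_*,0,z_*)\ne0$. For systems, nonlinearity alone cannot give a lower bound: if $F=(0,z_1^2)$, one solve yields the exact solution.

## 3. Neural operators and the depth-size theorem

### 3.1. Neural operator architectures

Let $(\mu_i,\phi_i)$ be the eigenpairs of $-\Delta$, in increasing order, and let $\Pi_N$ be the orthogonal projection onto the first $N$ eigenfunctions. Put $P_N=\Pi_NP$ and $\mathcal I_N=\Pi_N\mathcal I$, with $\Pi_\infty=\mathrm{Id}$.

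**Definition 2 (Neural operator, [8]).** A neural operator of depth $L$ and rank $N$ is a map $\Gamma_{\theta,N}(u_0)=U^{(L+1)}$, where
$$
U^{(1)}=C^{(0)}P_Nu_0+b^{(0)}(x,t),
$$
$$
U^{(\ell+1)}=\operatorname{ReLU}\big(W^{(\ell)}U^{(\ell)}+C^{(\ell,1)}\mathcal I_N[C^{(\ell,2)}U^{(\ell)}]+b^{(\ell)}\big),\qquad 1\le\ell\le L,
$$
and ReLU is omitted for $\ell=L$. Here $b^{(0)}$ is a bounded positional encoding. The other coefficients are constant matrices and vectors, and $C^{(\ell,2)}$ has $m$ rows. We write $\theta$ for all these coefficients and $H$ for the total number of components of $U^{(1)},\dots,U^{(L)}$.

The *size* $|\theta|$ is the maximum of $2$, $H$, $\|b^{(0)}\|_\infty$ and the absolute values of all entries. The error is
$$
\mathcal E_N(\theta)=\sup_{u_0\in\mathcal X}\|\Gamma_{\theta,N}(u_0)-\Gamma^+(u_0)\|_Y .
$$
The same $\theta$ can be evaluated at every rank. We define
$$
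\mathcal C(L,\epsilon)=\inf\{|\theta|:\ \theta\text{ has depth at most }L\text{ and }\mathcal E_N(\theta)\le\epsilon\text{ for all large }N\}.
$$
The networks of [8] are accurate at all large ranks, since their parameters do not involve $N$ and their truncation estimates improve with $N$.

**Definition 3 (Duhamel scheme).** A scheme with $k$ solves and bound $\Lambda\ge2$ consists of measurable $\mathbb R^m$-valued maps $\Phi_1,\dots,\Phi_{k+1}$ satisfying
$$
|\Phi_j(x,t,0)|\le\Lambda,\qquad|\Phi_j(x,t,v)-\Phi_j(x,t,v')|\le\Lambda\max_i|v_i-v_i'|.
$$
At rank $N$, it computes
$$
v_0=P_Nu_0,\qquad v_j=\mathcal I_N\Phi_j(\cdot,v_0,\dots,v_{j-1})\quad(1\le j\le k),
$$
and returns $\Phi_{k+1}(\cdot,v_0,\dots,v_k)$.

A neural operator with $k\le L$ nonzero nonlocal terms is such a scheme, with $\Lambda\le|\theta|^{CL}$. The functions $v_j$ are the outputs of its operators $\mathcal I_N$.

To state our result, put
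$$
L_\epsilon=\Big(\frac{\log\epsilon^{-1}}{\log\log\epsilon^{-1}}\Big)^{1/2}.
$$

**Theorem 4.** *There are $c,C,L_0,\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(i) If $F$ is nondegenerate and $1\le L\le cL_\epsilon$, then*
$$
\mathcal C(L,\epsilon)\ge\exp(\epsilon^{-c/L^2}).
$$

*(ii) For every bounded Lipschitz $F$ and $L_0\le L\le cL_\epsilon$,*
$$
\mathcal C(L,\epsilon)\le\exp(\epsilon^{-C/L^2}).
$$
*The network uses the positional encoding $(x,t)$ and has error at most $\epsilon$ for all $N\ge\exp(\epsilon^{-C/L^2})$.*

*(iii) Let $F$ be nondegenerate, and let $\mathcal E_N(\theta)\le\epsilon$ for a single rank $N$. If the associated scheme has bound $\Lambda\le\exp\sqrt{\log\epsilon^{-1}}$, then $\theta$ has at least $cL_\epsilon$ nonlocal layers, whatever its width.*

Note that $\epsilon^{-1/L_\epsilon^2}=\log\epsilon^{-1}$. Hence, for every sufficiently large fixed $A$, the least depth with $\mathcal C(L,\epsilon)\le\exp((\log\epsilon^{-1})^A)$ is of order $L_\epsilon$. In particular, polynomial size requires depth at least a constant multiple of $L_\epsilon$.

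## 4. Proof of Theorem 4: the lower bounds

We begin with stability estimates that are used in both halves of the proof. Primes mark quantities belonging to a second input.

**Lemma 5.** *Consider a scheme with $k$ solves and bound $\Lambda$, with inputs in $\mathcal X$. Put $\Lambda_*=(C\Lambda)^{k+1}$ with $C$ large.*

*(a) For $N=\infty$, $j\le k$ and $0\le s<t\le T$, we have $|v_j|\le\Lambda_*$ and*
$$
\max_{i\le j}|v_i-v_i'|(t)\le\Lambda_*\,G_{t-s}*\max_{i\le j}|v_i-v_i'|(s).
$$
*The exact solutions satisfy $|u-u'|(t)\le C\,G_{t-s}*|u-u'|(s)$.*

*(b) The outputs at ranks $N$ and $\infty$ differ by at most $\Lambda_*N^{-1/n}$ in $Y$.*

*(c) If every $\Phi_j$ is changed by at most $\delta$ in the supremum norm, the output at $N=\infty$ changes by at most $\Lambda_*\delta$.*

*Proof.* For (a), use Duhamel's formula from time $s$, the bound (2.2), and $G_{t-s'}*G_{s'-s}=G_{t-s}$. Each solve multiplies the constant by at most $C\Lambda$. For $u-u'$, iterating the formula gives the factor $Ce^{CT}$. The bound on $v_j$ and part (c) follow from the same induction in $L^\infty$. Part (b) follows from the induction in $Y$, using $\|\mathcal I_N\|_{Y\to Y}\le T$ and the estimates
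$$
\|(P-P_N)u_0\|_Y\le CN^{-1/n},\qquad\|\mathcal I-\mathcal I_N\|_{Y\to Y}\le CN^{-2/n}
$$
of [8, Section 4, Step 1]. ∎

**Proposition 6.** *Let $F$ be nondegenerate. There is $C_1$ such that every scheme with $k$ solves and bound $\Lambda$ has, at $N=\infty$, error at least*
$$
\big(C_1(k+1)^2\log\Lambda\big)^{-C_1(k+1)^2}.
$$

We prove this in Steps 1–4. We construct two inputs for which $v_0,\dots,v_k$ become almost identical while the exact solutions stay apart. Each solve is defeated on its own length scale.

**Step 1. Parameters and locality.**

Let $q=\lceil C_0(k+1)^2\log\Lambda\rceil$, where the large constant $C_0$ is fixed last. Put
$$
S=q^4,\qquad M=S^{n+2},\qquad Q=S^{n+4},\qquad\delta=Q^{-4(k+3)},
$$
$$
r_j=\delta^2Q^{j-k-1},\qquad t_j=r_j^2,\qquad\eta_j=e^{-S+(j+1)q^2}\qquad(0\le j\le k+1).
$$
Then $\Lambda_*\le e^q$ and $r_0^{-(n+3)}\le q^{C(k+1)}\le e^q$. We write $\eta$ for $e^{Cq-S}$, where $C$ may change from line to line but does not depend on $j$, $k$ or $q$. Thus $\eta\le\eta_0$.

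Call $a$ *admissible* if $|a|\le\delta$ and $a$ vanishes outside $B(x_*,r_{k+1})$. Write $u[a]$ and $v_j[a]$ for the functions produced by the input $z_*+a\in\mathcal X$. We only consider times $t\le2t_{k+1}$. Lemma 5(a) gives
$$
|u[a]-u[a']|(x,t)+\max_j|v_j[a]-v_j[a']|(x,t)\le\eta\tag{4.1}
$$
whenever $a=a'$ on $B(x,Sr)$ and $t\le2r^2$. In particular, all these differences are at most $\eta$ outside $B^*=B(x_*,\delta)$.

For a fixed matrix $A$, let $E_A(t)=e^{t(D\Delta+A)}$ on $\mathbb R^n$. For $t\le T$, this operator is bounded on $L^1$ and $L^\infty$, and $\nabla E_A(t)$ has norm at most $Ct^{-1/2}$ on these spaces. Its symbol is bounded by $Ce^{-ct|\xi|^2}$, and $\int E_A(t)f=e^{tA}\int f$.

Let $w$ be one of the differences in (4.1), and put $f=w_t-D\Delta w-Aw$ in $\Omega$. Then
$$
w(t)=E_A(t-s)w(s)+\int_s^tE_A(t-s')f(s')\,ds'+O(\eta)\quad\text{in }L^1\cap L^\infty.\tag{4.2}
$$
Indeed, fix $\chi\in C_c^\infty(\Omega)$ equal to one near $x_*$. The function $\chi w$ solves the equation on $\mathbb R^n$ with source $\chi f-2D\operatorname{div}(w\nabla\chi)+Dw\Delta\chi$, and both $w$ and $f$ are $O(\eta)$ outside $B^*$.

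For $w=u[a]-u[a']$ and $A=0$, we have $|f|\le C|w|$. Hence
$$
w(t)=e^{(t-s)D\Delta}w(s)+O\big((t-s)\|w(s)\|_{L^p}+\eta\big)\quad\text{in }L^p,\quad p=1,\infty.\tag{4.3}
$$

**Step 2. Cancellation of low frequencies.**

**Lemma 7.** *Let $f_1,\dots,f_M:\mathbb R^n\to\mathbb R^{2m}$ vanish outside $B(y,r)$, where $r\ge r_0$, and let $\|f_\nu\|_{L^1}\le e^S$. There are $\varsigma_\nu\in\{-1,0,1\}$, not all zero, such that $f=\sum\varsigma_\nu f_\nu$ satisfies*
$$
\int e^{-cr^2|\xi|^2}|\hat f(\xi)|\,d\xi\le\eta .
$$
*Here $c>0$ is any constant fixed before $C_0$.*

*Proof.* To a subset $I\subset\{1,\dots,M\}$ associate the moments
$$
\int\Big(\frac{x-y}{r}\Big)^\gamma\sum_{\nu\in I}f_\nu\,dx,\qquad|\gamma|<10S.
$$
These are at most $CS^n$ real numbers of modulus at most $Me^S\le e^{2S}$. Their range is covered by $\exp(CS^{n+1})<2^M$ boxes of side $e^{-(n+2)S}$. Two subsets therefore fall in the same box. Let $\varsigma$ be the difference of their indicators.

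For $|\xi|\le S/r$, Taylor expansion of $e^{-i\xi\cdot(x-y)}$ gives
$$
|\hat f(\xi)|\le e^{-(n+2)S}e^{nS}+e^{2S}\frac{S^{10S}}{(10S)!}\le e^{-S}.
$$
Elsewhere $|\hat f|\le e^{2S}$. The integral is thus at most $Cr^{-n}(S^ne^{-S}+e^{2S-cS^2/2})\le\eta$. ∎

**Step 3. Expansion of the reaction term.**

On $B^*$ we have $|P(t)z_*-z_*|\le Ct$. To see this, split $z_*$ into $\chi z_*$ and $(1-\chi)z_*$, and apply (2.2) to the second part. Consequently $|u[a]-z_*|\le C\delta$ on $B^*$.

Put $A_*=D_zF(x_*,0,z_*)-J$ and $F_*''=D_z^2F(x_*,0,z_*)$. Define
$$
V[a,a']=\int_0^1D_zF\big(x,t,su[a]+(1-s)u[a']\big)\,ds-J\quad\text{on }B^*,
$$
and $V[a,a']=A_*$ elsewhere. Then $w=u[a]-u[a']$ solves $w_t=D\Delta w+V[a,a']w+O(\eta)$ in $\Omega$.

Suppose that $a+b$ and $a'+b$ are also admissible. By (4.3), adding $b$ changes both solutions by $e^{tD\Delta}b+O(\delta^2)$. Since $F$ is $C^3$ near $(x_*,0,z_*)$,
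$$
V[a,a']=A_*+O(\delta),\qquad V[a+b,a'+b]-V[a,a']=F_*''(e^{tD\Delta}b,\cdot)+O(\delta^2).\tag{4.4}
$$
The second identity also holds outside $B^*$, where $e^{tD\Delta}b=O(\eta)$.

Fix a nonzero complex row vector $\zeta$ with $\zeta\mathcal B=\kappa\zeta$ and $\kappa\ne0$. Fix $\beta\in C_c^\infty(B(0,2))$ with $\beta=1$ on $B(0,1)$. By rescaling $h$, we may assume $|h|\,\|\Delta\beta\|_\infty\le1$.

**Step 4. Construction of indistinguishable inputs.**

**Lemma 8.** *Let $0\le j\le k+1$ and $B(y,r_j)\subset B(x_*,r_{k+1})$. There are admissible $a,a'$ vanishing outside $B(y,r_j)$ such that*
$$
\|(v_i[a]-v_i[a'])(t_j)\|_\infty\le\eta_j\qquad(0\le i<j),\tag{4.5}
$$
*while $w=(u[a]-u[a'])(t_j)$ and $\sigma=|\zeta\int w|$ satisfy*
$$
\sigma\ge r_0^{(n+3)(j+1)},\qquad\|w\|_{L^1}\le Q^{4(j+1)}\sigma.\tag{4.6}
$$

The lower bound in (4.6) is at least $e^{-q^2}$. Terms of order $\eta$ can therefore be absorbed in the estimates involving $\sigma$ below.

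*Proof.* For $j=0$, take $a'=0$ and $a=\delta\mathbf e\,1_{B(y,r_0)}$, where $\mathbf e$ is a coordinate vector with $\zeta\mathbf e\neq0$. Condition (4.5) is empty, and (4.6) follows from (4.3).

Assume the assertion for some $j\le k$, and consider a ball $B(y,r_{j+1})$.

*The new inputs.* Put $\rho=4Sr_j$. Choose $y_1,\dots,y_M\in B(y,r_{j+1}/2)$ at mutual distances at least $5\rho$, and let $B_\nu=B(y_\nu,\rho/2)$. The induction hypothesis in $B(y_\nu,r_j)$ provides $a_\nu,a_\nu',w_\nu,\sigma_\nu$.

Apply Lemma 7 with $r=r_{j+1}$ to
$$
f_\nu=1_{B_\nu}\big(w_\nu,\ (v_j[a_\nu]-v_j[a_\nu'])(t_j)\big).
$$
Discard the indices with $\varsigma_\nu=0$, and interchange $a_\nu$ and $a_\nu'$ when $\varsigma_\nu=-1$. From now on, sums run over the remaining indices. Write $\sum f_\nu=(W,Z)$ and $\tau=t_{j+1}-t_j\ge r_{j+1}^2/2$. Then
$$
\|E_{A_*}(\tau)W\|_\infty+\|E_{-J}(\tau)Z\|_\infty\le\eta,\qquad\|e^{s\Delta}W\|_\infty\le\eta\quad(s\ge\tau\min_ld_l).\tag{4.7}
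$$

Let $\nu_0$ maximize $\sigma_\nu$ among the remaining indices, and put $\sigma=\sigma_{\nu_0}$. Define
$$
\beta_\rho(x)=\beta\big((x-y_{\nu_0})/\rho\big),\qquad b=\delta\rho^2h\,\Delta\beta_\rho .
$$
Thus $|b|\le\delta$, and $b$ is supported in the annulus $\rho\le|x-y_{\nu_0}|\le2\rho$. For $\iota\in\{0,1\}$, consider the admissible pair
$$
a^\iota=\sum a_\nu+\iota b,\qquad a'^\iota=\sum a_\nu'+\iota b .
$$
We show that both pairs satisfy (4.5) at level $j+1$, and that at least one satisfies (4.6).

Within distance $Sr_j$ of a point of $B_\nu$, the new pair coincides with $(a_\nu,a_\nu')$. Within that distance of a point outside all the $B_\nu$, we have $a^\iota=a'^\iota$. By (4.1), each $X\in\{u,v_0,\dots,v_k\}$ therefore satisfies
$$
X[a^\iota]-X[a'^\iota]=\sum1_{B_\nu}\big(X[a_\nu]-X[a_\nu']\big)+O(\eta)\quad\text{at time }t_j.\tag{4.8}
$$

*The scheme.* For $i<j$, the difference in $v_i$ is at most $2\eta_j$ at time $t_j$. By Lemma 5(a), it is at most $2e^q\eta_j$ afterwards. The difference in $v_j$ thus has a source of size at most $2e^{2q}\eta_j$ for $t\ge t_j$, and it equals $Z+O(\eta)$ at time $t_j$. By (4.2) with $A=-J$ and (4.7), it is at most $e^{Cq}\eta_j\le\eta_{j+1}$ at time $t_{j+1}$. This proves (4.5).

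*The exact solutions.* Put $w^\iota=u[a^\iota]-u[a'^\iota]$, $V^\iota=V[a^\iota,a'^\iota]$ and $\Sigma=MQ^{4(j+1)}\sigma$. Then $\|W\|_{L^1}\le\Sigma$ and $\tau\le\min(\delta,Q^2\rho^2)$. By (4.3) and (4.8),
$$
w^\iota(t)=e^{(t-t_j)D\Delta}W+O(\tau\Sigma)\quad\text{in }L^1,\qquad t_j\le t\le t_{j+1}.
$$
By (4.2),
$$
w^\iota(t_{j+1})=E_{A_*}(\tau)W+\int_{t_j}^{t_{j+1}}E_{A_*}(t_{j+1}-t)(V^\iota-A_*)w^\iota\,dt+O(\eta).
$$
Together with (4.4) and (4.7), this gives
$$
\|w^\iota(t_{j+1})\|_{L^1(\Omega)}\le C\delta\tau\Sigma.\tag{4.9}
$$
Now subtract the formulas for $\iota=1$ and $\iota=0$, and integrate in space. Using $e^{sA_*}=I+O(\tau)$ for $s\le\tau$, and (4.4), we obtain
$$
\int(w^1-w^0)(t_{j+1})=\int_{t_j}^{t_{j+1}}\!\!\int F_*''\big(e^{tD\Delta}b,\ e^{(t-t_j)D\Delta}W\big)\,dx\,dt+O(\delta^2\tau\Sigma).
$$
Since $b$ is a Laplacian, the time integral is explicit. For components $p$ and $l$,
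$$
\int_{t_j}^{t_{j+1}}\big\langle e^{d_pt\Delta}\Delta\beta_\rho,\ e^{d_l(t-t_j)\Delta}W_l\big\rangle\,dt
=\frac{\langle\beta_\rho,e^{(d_pt_{j+1}+d_l\tau)\Delta}W_l\rangle-\langle e^{d_pt_j\Delta}\beta_\rho,W_l\rangle}{d_p+d_l}.
$$
The first term in the numerator is $O(\eta)$ by (4.7). Up to $O(\eta)$, the function $e^{d_pt_j\Delta}\beta_\rho$ equals one on $B_{\nu_0}$ and zero on the other $B_\nu$. Also $w_{\nu_0}=O(\eta)$ outside $B_{\nu_0}$. Therefore
$$
\int(w^1-w^0)(t_{j+1})=-\delta\rho^2\,\mathcal B\int w_{\nu_0}+O(\delta^2\tau\Sigma).
$$
After applying $\zeta$, the main term has modulus $|\kappa|\delta\rho^2\sigma$. The relative error is at most $C\delta Q^2MQ^{4(j+1)}\le CQ^{-5}$. Hence, for at least one $\iota$,
$$
\sigma^\iota:=\Big|\zeta\int w^\iota(t_{j+1})\Big|\ge\tfrac14|\kappa|\delta\rho^2\sigma\ge r_0^3\sigma .
$$
For this $\iota$, (4.9) gives $\|w^\iota(t_{j+1})\|_{L^1}\le CQ^3Q^{4(j+1)}\sigma^\iota\le Q^{4(j+2)}\sigma^\iota$. This proves (4.6). ∎

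*Proof of Proposition 6.* Take the pair given by Lemma 8 for $j=k+1$ and $y=x_*$, and let $t_{k+1}\le t\le2t_{k+1}$. By Lemma 5(a), the two outputs differ by at most $\Lambda e^q\eta_{k+1}\le e^{-S/2}$. By (4.3) and (4.6),
$$
\Big|\zeta\int(u[a]-u[a'])(t)\Big|\ge\sigma-C\delta^4Q^{4(k+2)}\sigma-\eta\ge\sigma/2 .
$$
One of the two inputs therefore has error in $Y$ at least $r_{k+1}(c\sigma-Ce^{-S/2})\ge q^{-C(k+1)^2}$. ∎

**Final step.**

*Proof of (i).* Suppose that $\mathcal E_N(\theta)\le\epsilon$ for all large $N$. Then $\mathcal E_\infty(\theta)\le\epsilon$ by Lemma 5(b). Since $k+1\le2L$ and $\log\Lambda\le CL\log|\theta|$, Proposition 6 gives
$$
CL^3\log|\theta|\ge\epsilon^{-1/(4C_1L^2)}.
$$
If $L\le cL_\epsilon$ with $c$ and $\epsilon$ small, then $\epsilon^{-1/(8C_1L^2)}\ge(\log\epsilon^{-1})^2\ge CL^3$. This proves (i).

*Proof of (iii).* We first show that $N^{-1/n}\le C\epsilon$. Place in $\Omega$ disjoint translates $\psi_1,\dots,\psi_{2N}$ of a fixed smooth bump of height one, rescaled to diameter comparable to $N^{-1/n}$. A vertex of the polytope
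$$
\Big\{\varsigma\in[-1,1]^{2N}:\Pi_N\sum\varsigma_i\psi_i=0\Big\}
$$
has at least $N$ coordinates equal to $\pm1$. Let $u_0$ have first component $U_0\sum\varsigma_i\psi_i$ and all other components zero. Then $u_0\in\mathcal X$, $\|u_0\|_{L^2}\ge c$ and $\|\Delta u_0\|_{L^2}\le CN^{2/n}$. Hence
$$
\|\Gamma^+(u_0)(t)-\Gamma^+(0)(t)\|_{L^2}\ge c-CtN^{2/n},
$$
and so $\|\Gamma^+(u_0)-\Gamma^+(0)\|_Y\ge cN^{-1/n}$. The network gives the same output for $u_0$ and $0$, which proves the claim.

Now suppose that $k<cL_\epsilon$. For small $\epsilon$, we have $k+1\le2cL_\epsilon$ and $\Lambda_*\le\epsilon^{-1/2}$. Lemma 5(b) then gives $\mathcal E_\infty(\theta)\le C\epsilon^{1/2}$. On the other hand, $C_1(k+1)^2\log\Lambda\le(\log\epsilon^{-1})^2$, so Proposition 6 gives $\mathcal E_\infty(\theta)\ge\epsilon^{8C_1c^2}$. This is a contradiction for small $c$ and $\epsilon$. ∎

## 5. Proof of Theorem 4: the upper bound

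**Proposition 9.** *There is $C_2$ with the following property. For all integers $K\ge1$ and $q\ge C_2K^4$, there is $\theta$ of depth at most $C_2K$ and size at most $\exp(q^{C_2})$ such that $\mathcal E_N(\theta)\le q^{-K^2}$ for all $N\ge\exp(q^{C_2})$.*

Part (ii) follows by taking $K=\lfloor L/C_2\rfloor$ and $q=\lceil\epsilon^{-1/K^2}\rceil$. Indeed, $q\ge(\log\epsilon^{-1})^4\ge C_2K^4$ when $L\le L_\epsilon/2$ and $\epsilon$ is small.

We use new parameters in this section. Put
$$
S=q^{13},\qquad r=e^{-q^2},\qquad\Omega_\rho=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\rho\}.
$$
A quantity is *moderate* if it is at most $\exp(q^C)$.

In Steps 1 and 2, we fix $s\in[e^{-q},Tq^{-2}]$ and $\delta\in[e^{-q},1]$, and put $I=[qs,q^2s]$. We suppose that each solution $u=\Gamma^+(u_0)$, $u_0\in\mathcal X$, comes with a function $w$ such that
$$
\|w(s)-u(s)\|_\infty\le\delta,\qquad w(t)=P(t-s)w(s)\quad(t\ge s).\tag{5.1}
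$$
We will recover the reaction term on $I$ from $w$ with three solves.

**Step 1. Derivatives of the linear flow determine the nonlinear flow.**

**Lemma 10.** *Let $(u,w)$ and $(u',w')$ satisfy (5.1), and let $(x,t)\in\Omega_r\times I$. If $|\partial_x^\gamma(w-w')(x,t)|\le e^{-S}$ for all $|\gamma|\le S$, then $|u-u'|(x,t)\le C\delta$.*

*Proof.* Put $W=w-w'$ and $\omega(y)=e^{-|y-x|/\sqrt t}$. Let $\|\cdot\|$ be the norm of $L^2(\Omega,t^{-n/2}\omega\,dy)$, so that $\|f\|\le C\|f\|_\infty$.

*Continuation in space.* We claim that
$$
\|W(t)\|\le e^{-q^4}.\tag{5.2}
$$
Write the $l$-th component of $W(t)$ as $\sum c_i\phi_i$. By (5.1), $\sum e^{2d_l(t-s)\mu_i}c_i^2\le C$. Hence
$$
U(y,z)=\sum c_i\cosh(z\sqrt{\mu_i})\,\phi_i(y)
$$
is harmonic on $\Omega\times\mathbb R$, and $\|U(\cdot,z)\|_{L^2(\Omega)}\le Ce^{Cz^2/t}$. In particular, $|U|\le Cr^{-n/2}$ on the ball of radius $r/2$ about $(x,0)$.

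Since $U$ is even in $z$ and $\partial_z^2U=-\Delta_yU$, its derivatives of order $p\le S$ at $(x,0)$ are at most $n^pe^{-S}$. Taylor's formula and the Cauchy estimates give $|U|\le e^{-S/2}$ on a ball of radius $cr$ about $(x,0)$.

We use two published results.

- By [4, Section 3], the double of $\Omega$ has a $W^{2,\infty}$ structure with a Lipschitz metric and density extending those of $\Omega$, for which the odd (Dirichlet) or even (Neumann) extensions of the $\phi_i$ are eigenfunctions. Thus the extension of $U$ solves, in finitely many fixed bi-Lipschitz charts, a uniformly elliptic equation $\operatorname{div}(a\nabla U)=0$ with symmetric Lipschitz $a$.

- For such an equation, the three-spheres inequality [2, Theorem 2.1] gives
$$
\|U\|_{L^2(B_{\rho_2})}\le C\|U\|_{L^2(B_{\rho_1})}^{\vartheta}\|U\|_{L^2(B_{C\rho_2})}^{1-\vartheta},\qquad 1>\vartheta\ge\frac{c}{\log(2\rho_2/\rho_1)},
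$$
for concentric balls with $\rho_1<\rho_2\le R_0$, where $R_0$ is a small constant.

Take $\rho_1=cr$ and $\rho_2=\min(q^5\sqrt t,R_0)$. Then $\vartheta\ge c/q^2$, and the norm on the largest ball is at most $e^{Cq^{10}}$. Thus $\|U\|_{L^2(B_{\rho_2})}\le e^{-cq^{11}}$.

If $\rho_2=R_0$, then $1/t\le Cq^{10}$. In that case, a bounded number of further applications with radii of order one extends this bound, with a smaller $c$, to a fixed neighborhood of $\bar\Omega\times\{0\}$.

In both cases, local boundedness of solutions gives $|W(y,t)|\le e^{-q^{10}}$ for $y\in\Omega$ with $|y-x|\le cq^5\sqrt t$. The rest of $\Omega$ has weighted measure at most $Ce^{-cq^5}$, and $|W|\le C$. This proves (5.2).

*Continuation backward in time.* Let $Z$ satisfy the boundary condition and $|Z_t-D\Delta Z|\le C|Z|$ on a subinterval of $(0,t]$. The operator $\mathcal A=-D\omega^{-1}\operatorname{div}(\omega\nabla\,\cdot)$ is nonnegative and self-adjoint in the weighted space. Where $Z\neq0$, put
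$$
\lambda=\frac{\langle\mathcal AZ,Z\rangle}{\|Z\|^2},\qquad\nu=\lambda+\frac1t,\qquad g=Z_t+\mathcal AZ.
$$
Here $t$ is the fixed time of the lemma. Since $|\nabla\log\omega|\le t^{-1/2}$, we have $\|g\|^2\le C(\nu/t)\|Z\|^2$. Differentiating in time, as maximal $L^2$ regularity permits, gives
$$
\dot\nu=\frac{2\langle(\mathcal A-\lambda)Z,g\rangle-2\|(\mathcal A-\lambda)Z\|^2}{\|Z\|^2}\le\frac{C\nu}t,
\qquad
\frac\nu2-\frac Ct\le-\frac{\langle Z_t,Z\rangle}{\|Z\|^2}\le C\nu .
$$
Let $\tau_1<\tau_2<\tau_3\le t$ and $Z(\tau_2)\ne0$. By forward uniqueness, $Z$ does not vanish before $\tau_2$. The first inequality gives $\nu\ge c\nu(\tau_2)$ before $\tau_2$ and $\nu\le C\nu(\tau_2)$ after it. Integrating the second shows that $Z$ does not vanish afterwards either, and that
$$
\log\frac{\|Z(\tau_2)\|}{\|Z(\tau_3)\|}\le C\,\frac{\tau_3-\tau_2}{\tau_2-\tau_1}\Big(1+\log^+\frac{\|Z(\tau_1)\|}{\|Z(\tau_2)\|}\Big).\tag{5.3}
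$$

Now let $Z=u-u'$ up to time $s$, and continue it by the linear semigroup after time $s$. Then $\|Z-W\|\le C\delta$ from time $s$ on. Suppose that $\|Z(s)\|\ge C_3\delta$, where $C_3\ge1$ is a large constant.

Apply (5.3) at the times $s/2$, $s$ and $s'=s+s/q$. The logarithm on the right is at most $Cq$, so $\|Z(s')\|\ge c\|Z(s)\|$, with $c$ independent of $C_3$. For large $C_3$, it follows that
$$
\|W(s')\|\ge\max\big(\delta,\ c\|W(s)\|\big).
$$
Applying (5.3) to $W$ at the times $s,s',t$ gives $\|W(t)\|\ge e^{-Cq^3}\delta$. This contradicts (5.2) for large $q$.

Hence $\|Z(s)\|\le C_3\delta$. Since $G_{t-s}(x-y)\le Ct^{-n/2}\omega(y)$, Lemma 5(a) and the Cauchy-Schwarz inequality give $|u-u'|(x,t)\le C\|Z(s)\|\le C\delta$. ∎

**Step 2. Recovery of the reaction term with three solves.**

**Lemma 11.** *There are maps $\Psi_1,\Psi_2,\Psi_3$ of $(x,t,z)\in\bar\Omega\times[0,T]\times\mathbb R^m$, independent of $u_0$ and vanishing for $t\notin I$, with moderate supremum norms and Lipschitz constants, such that*
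$$
X_1=\mathcal I\Psi_1(\cdot,w),\qquad X_2=\mathcal I\Psi_2(\cdot,X_1),\qquad g=\Psi_3(\cdot,X_2)
$$
*satisfy $\|\mathcal I[g-1_IF(\cdot,u)]\|_\infty\le C\delta$ for all $u_0\in\mathcal X$.*

*Proof.* The first solve produces the derivatives of $w$ one after another. The second stores their rounded values as the digits of an integer, which $\Psi_3$ decodes.

By interior estimates, all derivatives of $w$ of order at most $2S+10$ are moderate on $\Omega_{r/2}\times I$. Choose $\chi\in C_c^\infty(\Omega_{r/2})$ equal to one on $\Omega_r$, and $\chi_1\in C_c^\infty(\Omega_r)$ equal to one on $\Omega_{2r}$. Their derivatives of these orders are moderate if they are obtained by mollifying indicators with a Gevrey bump.

Let $f$ be smooth and compactly supported in $x\in\Omega$, and let $\Theta$ be a smooth function of time vanishing for $t\le qs$. Since $\mathcal L(\Theta f)=\dot\Theta f+\Theta\mathcal Lf$, we have
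$$
\mathcal I[\dot\Theta f]=\Theta f-\mathcal I[\Theta\,\mathcal Lf]\quad\text{on }I.\tag{5.4}
$$

List the multi-indices of order at most $S$ as $\gamma_1,\dots,\gamma_p$, where $p\le(S+1)^n$. Divide $I$ into periods of equal length $\tau$, to be chosen with $1/\tau$ moderate. At the start of each period, place $p$ consecutive *slots* of length $\tau^3$. Below, $\Lambda_1$ denotes moderate quantities independent of $\tau$.

*First solve.* Let $\Theta_j$ be a sum of rescaled Gevrey bumps with values in $[0,1]$, supported in the $j$-th slots and equal to one on their middle thirds. Define
$$
\Psi_1(x,t,z)=\chi(x)\sum_{j=1}^p\Theta_j^{(|\gamma_j|+1)}(t)\,x^{\gamma_j}\,\frac{(2D)^{-|\gamma_j|}}{|\gamma_j|!}\,z .
$$
We have $\mathcal Lw=0$, $[\mathcal L,x_i]=-2D\partial_i$ and $[\mathcal L,\partial_i]=0$. Leibniz's rule for commutators gives
$$
(-\mathcal L)^{|\gamma|}(x^\gamma w)=|\gamma|!\,(2D)^{|\gamma|}\,\partial^\gamma w .
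$$
Apply (5.4) $|\gamma_j|+1$ times to the $j$-th term of $\Psi_1$. The remaining integrals are $O(\Lambda_1\tau^2)$, because $\|\Theta_j\|_{L^1}\le T\tau^2$. On the middle third of a $j$-th slot, all derivatives of $\Theta_j$ and all the other $\Theta_i$ vanish. At such times,
$$
X_1=\partial^{\gamma_j}w+O(\Lambda_1\tau^2)\quad\text{on }\Omega_r.\tag{5.5}
$$

*Second solve.* Scalar operations on vectors are understood componentwise. Put
$$
y_j=4e^S\partial^{\gamma_j}w+\varpi(1+t).
$$
Choose a moderate $\varpi\ge1$, and then a moderate integer $\mathsf b$, so that $\varpi/2\le\partial_ty_j\le2\varpi$ and $0\le y_j<\mathsf b$ on $\Omega_r\times I$ for all inputs. Let $R$ be a mollification of the floor function at scale $r/p$, so that $R(y)=\lfloor y\rfloor$ when $\operatorname{dist}(y,\mathbb Z)\ge r/p$.

Let $\Xi_j$ start at zero and be constant outside the middle thirds of the $j$-th slots. During that middle third in the $i$-th period, let it move smoothly and monotonically to $(-1)^i$, following a fixed profile. Then $\|\dot\Xi_j\|_{L^1}\le C/\tau$, and the primitive of $\Xi_j$ is $O(\tau)$ on $I$. Define
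$$
\Psi_2(x,t,z)=\chi_1(x)\sum_{j=1}^p\dot\Xi_j(t)\,\mathsf b^j\,R\big(4e^Sz+\varpi(1+t)\big),
\qquad f_j=\chi_1\mathsf b^jR(y_j).
$$
By (5.5), $X_2=\sum_j\mathcal I[\dot\Xi_jf_j]+O(\Lambda_1\tau)$. Apply (5.4) with $\Xi_j$, and then with its primitive. This gives
$$
X_2=\sum_j\Xi_jf_j+O(\Lambda_1\tau)\quad\text{on }\Omega\times I.
$$
Fix $\tau$ so that this error is at most $1/8$ and $p\tau^2\le r$. In $\Psi_1$ and $\Psi_2$, clip $z$ to a moderate cube containing the values of $w$ and $X_1$ on $I$. This changes neither $X_1$ nor $X_2$, and it gives the stated bounds on these two maps.

*Decoding.* Call $(x,t)\in\Omega_{2r}\times I$ *good* for $u_0$ if $t$ lies in no slot and all components of all $y_j(x,t)$ are at distance at least $r/p$ from $\mathbb Z$. By the bounds on $\partial_ty_j$, the points of $\Omega\times I$ that are not good form a set of measure at most $Cr$. At a good point all the $\Xi_j$ have the same value $\pm1$. Hence $X_2$ is within $1/8$ of $\pm\sum_j\mathsf b^j\lfloor y_j\rfloor$.

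Let $\mathcal G$ be the set of pairs
$$
(\pi,\varphi)=\big((x,t,X_2(x,t)),\ F(x,t,u(x,t))\big),
$$
over all inputs and their good points. Consider two pairs with $|\pi-\pi'|\le\varrho$, where $1/\varrho$ is moderate and sufficiently large. Their integers, and hence their digits, coincide. Thus $|y_j(x,t)-y_j'(x',t')|\le1$. The derivative bounds give $|y_j'(x',t')-y_j'(x,t)|\le1$. Therefore
$$
|\partial^{\gamma_j}(w-w')(x,t)|\le e^{-S}\qquad(1\le j\le p).
$$
Lemma 10 gives $|u-u'|(x,t)\le C\delta$. The interior Hölder estimate for a bounded source gives $|u'(x,t)-u'(x',t')|\le C(\varrho/r^2)^{1/4}\le\delta$. Hence $|\varphi-\varphi'|\le C\delta$.

Since $F$ is bounded, any two pairs in $\mathcal G$ satisfy
$$
|\varphi-\varphi'|\le C\delta+C\varrho^{-1}|\pi-\pi'|.
$$
The componentwise infimum $\inf_{\mathcal G}\big(\varphi'+C\varrho^{-1}|\pi-\pi'|\big)$ is thus a $C\varrho^{-1}$-Lipschitz function of $\pi$ that is within $C\delta$ of $\varphi$ on $\mathcal G$. Truncate it at $\pm\|F\|_\infty$. Multiply it by a piecewise linear cutoff of $I$ with transitions of length $r$, and call the result $\Psi_3$.

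Then $g-1_IF(\cdot,u)$ is bounded by $C$, and by $C\delta$ outside a set $E$ of measure at most $Cr$. Split the Duhamel integral at time lag $h$ and use (2.2). The contribution of $E$ is at most $C(h+h^{-n/2}r)$. For $h=r^{2/(n+2)}$ and large $q$, this is at most $e^{-q}\le\delta$. ∎

**Step 3. Iteration over time scales.**

Put $s_i=Tq^{i-K-2}$ for $0\le i\le K+2$, and let $I_0=[0,s_0]$ and $I_i=[s_{i-1},s_i]$ for $i\ge1$. Put $\delta_*=q^{-2K^2}$. Since $q\ge C_2K^4$, both $s_0$ and $\delta_*$ are at least $e^{-q}$.

Start with $2K$ Picard iterations from $Pu_0$. On $[0,s_1]$, the last iterate $\bar u$ satisfies
$$
|\bar u-u|\le(Cs_1)^{2K+1}\le\delta_* .
$$
For $i=0,1$, let $g_i$ be $F(\cdot,\bar u)$ times a cutoff of $I_i$ as above. Once $g_0,\dots,g_i$ have been constructed, set
$$
w_i=Pu_0+\sum_{j\le i}\mathcal Ig_j,\qquad\delta_i=\delta_*+\sum_{j\le i}\sup_{u_0\in\mathcal X}\big\|\mathcal I[g_j-1_{I_j}F(\cdot,u)]\big\|_\infty .
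$$
Then $\delta_1\le C\delta_*$, and $w_i$ satisfies (5.1) with $s=s_i$ and $\delta=\delta_i$.

For $i\ge2$, we have $I_i=[qs_{i-2},q^2s_{i-2}]$. Let $g_i$ be given by Lemma 11 applied to $w_{i-2}$. By induction,
$$
\delta_i\le\delta_{i-1}+C\delta_{i-2},\qquad\text{so}\qquad\delta_i\le C^{i+1}\delta_*\le1 .
$$
We obtain a scheme with $2K+2+3(K+1)=5K+5$ solves and a moderate bound. For large $q$, its output satisfies
$$
\|w_{K+2}-u\|_Y\le C^{K+3}q^{-2K^2}\le\tfrac13q^{-K^2}.
$$

**Final step.**

It remains to realize this scheme in the form of Definition 2. Each source is a function of $(x,t,z)$, where $z\in\mathbb R^m$ is a sum of earlier $v_j$. It has moderate supremum norm and Lipschitz constant, and by Lemma 5(a) we may clip $z$ to a moderate cube.

Extend each such function, with the same bounds, to a box in dimension $d=n+m+1$. Replace it by its piecewise linear interpolant on a uniform Freudenthal triangulation. The nodal functions are translates and dilates of
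$$
\operatorname{ReLU}\big(1-\max(0,y_1,\dots,y_d)+\min(0,y_1,\dots,y_d)\big).
$$
The interpolant, composed with the clipping, is therefore a ReLU network whose depth depends only on $d$; compare [17].

Since $K\le q$, the constant $\Lambda_*$ of the scheme is moderate. By Lemma 5(c), a mesh whose inverse width is moderate changes the output by at most $q^{-K^2}/3$ in $Y$. The resulting networks have moderate size.

As in [8], use the positional encoding $(x,t)$, and carry $x$, $t$ and the $v_j$ through the layers by their positive and negative parts. Each solve is one nonlocal layer. The matrix $C^{(\ell,2)}$ holds the nodal values, and $C^{(\ell,1)}$ writes the result with both signs. We obtain $\theta$ of depth at most $CK$ and of moderate size, with $\mathcal E_\infty(\theta)\le\frac23q^{-K^2}$.

The constant $\Lambda_*$ of this network is again moderate. By Lemma 5(b), $\mathcal E_N(\theta)\le q^{-K^2}$ for all $N\ge\exp(q^C)$. This proves Proposition 9, and Theorem 4 follows. ∎

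## 6. Examples

Affine terms do not affect Definition 1, and it is enough that $\operatorname{tr}\mathcal B\ne0$. Each reaction below is modified away from the state $z_*$ so that it is bounded and Lipschitz.

- **Scalar equations.** Every $C^3$ reaction $F(u)$ that is not affine on $(-U_0,U_0)$ is nondegenerate. This includes the Fisher-KPP and Allen-Cahn equations.

- **FitzHugh-Nagumo system.** The nonlinear part is $(-u^3,0)$. For $h=(1,0)$, the trace is $-3u_*/d_1$, which is nonzero if $u_*\ne0$.

- **Gray-Scott system.** The nonlinear part is $(-uv^2,uv^2)$. For $h=(1,0)$, the trace is $2v_*/(d_1+d_2)$, which is nonzero if $v_*\ne0$.

- **Gierer-Meinhardt system.** The nonlinear part is $(g(u)/v,\ c_2u^2)$, where $g(u)=c_1u^2/(1+pu^2)$ with $c_1>0$ and $p\ge0$. For $h=(0,1)$, the trace is $-g'(u_*)/(v_*^2(d_1+d_2))$, which is nonzero at every positive state.

The inputs in Lemma 8 are uniformly small perturbations of $z_*$. Theorem 4(i) therefore remains true when $\mathcal X$ is replaced by any fixed $L^\infty$ neighborhood of $z_*$, for example of a positive homogeneous equilibrium of the Gierer-Meinhardt system.

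## 7. Conclusion

For Laplacian-based neural operators that stay accurate as the spectral rank grows, depth $L$ costs size $\exp(\epsilon^{-\Theta(1/L^2)})$ for every nondegenerate system, in the range of Theorem 4. At quasi-polynomial size, the depth $(\log\epsilon^{-1})^2$ of [8] can be lowered to order $L_\epsilon$ and no further.

Three questions remain open. First, at polynomial size the optimal depth lies between $cL_\epsilon$ and the $CL_\epsilon^2$ given by the Picard iteration, and we have not closed this gap. Second, our lower bounds do not cover networks that are accurate at only one rank and also have very large Lipschitz constants. Such networks could amplify the tails of the spectral cutoff, for which (4.1) fails. Third, Lemma 7 uses the fact that each nonlocal layer carries only $m$ channels, so the corresponding trade-off for architectures with many trainable spectral channels is not determined here.
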